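# Finding Near-Optimal Gibbs Sampler Scans with WaGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobrushin variation certifies the accuracy of a Gibbs sampler before it is run, and the DoGS algorithm of Mitliagkas and Mackey improves the certificate by local search over scans. We ask how short a scan with a given certificate can be. For symmetric influence bounds, we prove a speed limit that every scan obeys and construct water-filled Gibbs samplers (WaGS) that nearly meet it. For every budget $T$ and every choice of target variables, WaGS with $2T$ updates matches the best scan with $T$ updates, up to a model constant and a logarithmic factor in the error. Improving the factor 2 is NP-hard under the Unique Games Conjecture, whereas DoGS can lose a factor linear in the number of variables. On homogeneous bipartite models the factor drops to 1. It follows that no scan saves more than half a sweep over the checkerboard scan when all variables matter equally. We also find the sharp cost and the limit shape of optimal scans for one marginal of a lattice model.

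## 1 Introduction

A Gibbs sampler [GG84] redraws one variable at a time from its conditional distribution. Its *scan*, the sequence of variables redrawn, can change its mixing time by polynomial factors [HDMR16]. The choice matters most when a few variables are of special interest or are unusually slow to converge.

Mitliagkas and Mackey [MM17] turned this choice into an explicit optimization problem. They introduced *Dobrushin variation*, a computable bound on the error left by a finite scan, and they reduced it by coordinate descent. The resulting samplers, DoGS, have a certificate at least as good as that of the initial scan. This guarantee does not say how far they are from the best of the $p^T$ possible sequences of $T$ updates on $p$ variables.

In this work, we estimate that optimum and show how to approach it. We give each variable a *period*, determined by the influence matrix. With progress measured in these periods, no scan gains more than two units per update on average. A scan that updates each variable at its own period gains one unit per update, and a water-filling rule tells it when to stop updating each variable. These *water-filled Gibbs samplers* (*WaGS*) are within a factor of two of the optimal length, at the price of a small loss in accuracy. The loss does not grow with $p$ as long as the total influence on each variable stays away from 0 and 1. We also show that the factor two is a computational threshold and that it disappears on homogeneous bipartite models.

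Our results concern symmetric influence bounds of spectral norm less than one. The norm condition describes the regime for which DoGS was designed. Symmetry holds for the standard influence bound on any pairwise Markov random field [LD14; MM17, Sec. 4.1].

Section 2 reviews Dobrushin variation and shows that coordinate descent can stall. Section 3 presents the speed limit. Section 4 introduces WaGS, its guarantee, and the matching hardness result. Section 5 works out two examples, and Section 6 lists open questions. All proofs are in Appendix A.

**Notation** Inequalities and exponentials of vectors are entrywise, and $\odot$ is the entrywise product. We write $e_i$ for a basis vector, $\mathbf 1$ for the all-ones vector, $\|C\|$ for the spectral norm, and $x_+=\max(x,0)$. The function $\psi(x)\triangleq x\log(e/x)$ is increasing on $(0,1]$.

## 2 Gibbs sampling and Dobrushin variation

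Let $\pi$ be a distribution on a finite product space $\mathcal X^p$. A scan of length $T$ is a sequence $q=(q_1,\dots,q_T)$ of probability vectors. At step $t$, the sampler independently draws $i_t\sim q_t$ and resamples $X_{i_t}$ from $\pi(\cdot\mid X_{-i_t})$.

Fix weights $d\ge0$ with $\sum_i d_i=1$. The *true error* $\mathcal D(q)$ is the worst-case $d$-weighted total variation distance to $\pi$. That is, it is the largest value of $|\mathbb E f(X^T)-\mathbb E_\pi f|$ over starting states and over functions satisfying $|f(x)-f(y)|\le\sum_i d_i\mathbb I[x_i\ne y_i]$.

### 2.1 Dobrushin variation

The *influence* of $j$ on $i$ is the largest change in $\pi(\cdot\mid X_{-i})$, in total variation, caused by changing $X_j$ alone. Let $C$ be an entrywise upper bound on the influences. **Throughout, $C$ is symmetric, has zero diagonal and no zero row, and satisfies $\|C\|<1$.** A zero row would describe an independent variable, which is exact after one update. We call $i$ and $j$ neighbors if $C_{ij}>0$.

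**Definition 1** (Dobrushin variation [MM17]). With $B(q_t)\triangleq I-\operatorname{diag}(q_t)(I-C)$,
$$\mathcal V(q)\triangleq d^\top B(q_T)\cdots B(q_1)\mathbf 1 .$$

Mitliagkas and Mackey prove that $\mathcal D(q)\le\mathcal V(q)$ for every scan. For ferromagnets there is a converse, so lower bounds on $\mathcal V$ also constrain the sampler itself.

**Proposition 2** (Dobrushin variation tracks true error). *Let $\pi(x)\propto\exp(\sum_{i<j}C_{ij}x_ix_j)$ on $\{-1,1\}^p$, where $C\ge0$ has row sums at most $\rho<1$. Then $C$ is an influence bound, and every scan satisfies*
$$\tfrac12\mathcal V(q)^\gamma\le\mathcal D(q)\le\mathcal V(q),\qquad \gamma\triangleq1+\frac{2\log\cosh\rho}{\log(1/\rho)} .$$

For example, $\gamma<1.05$ when $\rho=1/4$, and $\gamma<1.35$ when $\rho=1/2$.

### 2.2 Optimal scans

For a deterministic scan $\sigma=(i_1,\dots,i_T)$, write $B_\sigma=B(e_{i_T})\cdots B(e_{i_1})$. The matrix $B(e_i)$ acts on a vector $b$ by replacing $b_i$ with $(Cb)_i$. The variation of a random scan is the average variation of the deterministic scans drawn from it, so the following optima are attained by deterministic scans.

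**Definition 3** (Optimal variation and length). $\mathcal V^*(T)$ is the least variation of a scan of length at most $T$, and $T^*(\epsilon)\triangleq\min\{T:\mathcal V^*(T)\le\epsilon\}$.

DoGS minimizes $\mathcal V$ over one $q_t$ at a time. This can fail even on a union of independent pairs, because a pair gains nothing from one extra update in the middle of an alternating sequence.

**Proposition 4** (Coordinate descent can stall). *For every even $p\ge4$, there is an Ising model with the following property under uniform weights. For all large $n$, DoGS leaves the scan of $n$ systematic sweeps unchanged. If $\epsilon$ is the variation of this scan, its length exceeds $(p/4)\,T^*(\epsilon)$.*

## 3 Bounding scan quality with a speed limit

To compare progress at different variables, we need a unit for each of them.

**Lemma 5** (Periods). *There is a unique vector $s>0$ such that*
$$Cv=e^{-s}\odot v\qquad\text{for}\qquad v_i\triangleq e^{s_i/2}/s_i. \tag{1}$$
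*It can be approximated in polynomial time by convex programming. If every row sum of $C$ equals $\rho$, then $s_i=\log(1/\rho)$.*

We call $s_i$ the *period* of variable $i$. Updating $i$ in the vector $v$ multiplies that entry by $e^{-s_i}$, which we count as one unit of progress. Later updates may gain many units, but the average cannot exceed two.

**Theorem 6** (Speed limit). *For a deterministic scan $\sigma$ of length $T$, define the progress*
$$y_i\triangleq\frac1{s_i}\log\frac{v_i}{(B_\sigma v)_i}.$$
*Then $y\ge0$ and $\sum_i y_i\le2T$.*

*Moreover, let $n_i$ count the updates of $i$. If $0\le y'\le y$ and $\Delta\triangleq2T-\sum_i y_i'$, then*
$$\|2n-y'\|_1\le\Delta+\sqrt{2T\Delta}. \tag{2}$$

When all row sums equal $\rho$, the first statement reads $\prod_i(B_\sigma\mathbf 1)_i\ge\rho^{2T}$. The proof linearizes the logarithm of the recursion around a reversible Markov chain and then tracks the Dirichlet energy of that chain.

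The speed limit turns scan selection into the allocation of a progress budget. The value of progress at a variable is its total influence on the targets, summed over all paths:
$$g\triangleq Gd,\qquad G\triangleq(I-C)^{-1}=\textstyle\sum_{k\ge0}C^k .$$
We therefore define
$$W(T)\triangleq\min\Big\{\sum_i g_ie^{-s_iy_i}\;:\;y\ge0,\ \sum_iy_i\le T\Big\}. \tag{3}$$

Our bounds involve the model constants
$$\kappa\triangleq\frac{\max_iv_i}{\min_i(Cv)_i},\qquad \Lambda\triangleq1+\frac1{\min_is_i},\qquad A\triangleq\kappa^2\Lambda .$$
Appendix A.3 shows that
$$A\le12\chi^3/r^5, \tag{4}$$
where $r$ is the smallest row sum of $C$ and $\chi\triangleq\|G\mathbf 1\|_\infty$. If all row sums are at most $\rho<1$, then $\chi\le1/(1-\rho)$, and this bound does not involve $p$.

**Theorem 7** (Water-filling bounds every scan). *For all weights $d$ and budgets $T$,*
$$W(2T)\le\kappa\Lambda\,\psi(\mathcal V^*(T)).$$

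## 4 Optimizing scan quality with WaGS

Problem (3) is solved by reverse water-filling, as in rate-distortion theory [CT06]. Its first-order conditions give $s_iy_i=(\log(g_is_i/\lambda))_+$ for a level $\lambda>0$. Algorithm 1 converts this allocation into a scan. Each variable is updated at regular intervals on a common clock, and the less important variables retire first.

> **Algorithm 1** WaGS: Scan selection via water-filling
>
> **Input:** influence bound $C$; weights $d$; budget $T$.
>
> 1. Compute the periods $s$ and the importances $g=(I-C)^{-1}d$.
> 2. Set the retirement times $U_i=(\log(g_is_i/\lambda))_+$, with $\lambda$ chosen so that $\sum_iU_i/s_i=T$.
> 3. Schedule variable $i$ at each of the times $s_i,2s_i,3s_i,\dots$ that is at most $U_i$.
>
> **Output:** the scheduled updates in order of time, with ties broken arbitrarily.

**Theorem 8** (WaGS is within a factor of two). *The scan $\mathrm{WaGS}(T)$ has length at most $T$ and variation at most $\kappa W(T)$. Consequently, for all weights $d$ and budgets $T$,*
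$$\mathcal V(\mathrm{WaGS}(2T))\le A\,\mathcal V^*(T)\log\frac e{\mathcal V^*(T)}. \tag{5}$$

For the ferromagnets of Proposition 2, this is also a guarantee on true error. If any scan of length $T$ has $\mathcal D\le\epsilon\le1/2$, then $\mathrm{WaGS}(2T)$ has $\mathcal D\le A\psi((2\epsilon)^{1/\gamma})$.

At high accuracy, the extra factors in (5) have a negligible effect on length.

**Corollary 9** (Optimal rate). *Let $\Phi\triangleq\sum_{i:g_i>0}1/s_i$. For fixed $C$ and $d$, as $\epsilon\to0$,*
$$(\tfrac12-o(1))\,\Phi\log(1/\epsilon)\le T^*(\epsilon)\le(1+o(1))\,\Phi\log(1/\epsilon),$$
*and WaGS achieves the upper bound.*

### 4.1 Homogeneous models

Call $C$ *$\rho$-homogeneous* if all its row sums equal $\rho$. All periods then coincide, and we can save updates by staggering the schedules of neighbors.

**Theorem 10** (Colorings improve the factor). *Let $C$ be $\rho$-homogeneous, and suppose we are given a proper $k$-coloring of its graph. For all $d$ and $T$, a staggered version of Algorithm 1 returns a scan of length at most $(2-2/k)T$ and variation at most $\rho^{-3}\Lambda\,\psi(\mathcal V^*(T))$.*

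On a bipartite graph, therefore, no extra updates are needed.

### 4.2 Hardness of improving the factor

The factor two cannot be reduced efficiently in general, whether quality is measured by Dobrushin variation or by true error.

**Theorem 11** (The factor two is optimal). *Assume the Unique Games Conjecture and fix $\eta\in(0,1)$. Given an Ising model as in Proposition 2, uniform weights, a budget $T$, and $\epsilon\in(0,1)$, it is NP-hard to distinguish the following cases.*

* *Some scan of length at most $T$ has $\mathcal D\le\mathcal V\le\epsilon$.*
* *Every scan of length at most $(2-\eta)T$ has $\mathcal V\ge\mathcal D\ge\epsilon^{1-\eta/4}$.*

*The hard instances satisfy $A\log(e/\epsilon)=\epsilon^{-o(1)}$ as $p\to\infty$, and $T$ is polynomial in $p$.*

Since $\mathcal V$ is efficiently computable, an algorithm satisfying (5) with $(2-\eta)T$ updates would distinguish the two cases. A proof of the conjecture has recently been announced [Ope26]. We keep it as a hypothesis, and no other result here uses it.

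### 4.3 Related Work

Levine and Casella [LC06], Chimisov, Łatuszyński, and Roberts [CŁR18], and Power [Pow26] optimize the selection probabilities of a random scan. The convex program behind Lemma 5 is an analogue, for evenly spaced updates, of the Gaussian design problem in [Pow26, Prop. 6]. Those works compare random scans with one another, while Theorem 8 compares against every update sequence at every finite budget.

The recursion $b_i\leftarrow(Cb)_i$ is Gauss–Seidel relaxation. The closest predecessor of Theorem 6 is due to Varga [Var59]. He showed that, for symmetric nonnegative $C$, a sweep in any fixed order has spectral radius at least $\|C\|^2$, with equality for consistent orderings such as the checkerboard. Our bound allows repetitions, unequal frequencies, and aperiodic sequences. Upper bounds for systematic, random, and greedy orders appear in [Hay06, FS22], and our analysis of WaGS extends the weighted maximum norm argument of Chazan and Miranker [CM69].

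Energy identities have been used before to bound progress under arbitrary orders. Paterson et al. [PPTWZ09] and Florescu, Peres, and Rácz [FPR17] use them to bound the number of local moves needed to spread a fixed fraction of mass over a given distance. A factor two also occurs in Kwon's comparison of spectral gaps for random and systematic scans [Kwo26], which is related to the quantum union bound [Gao15]; see [GM24] for the opposite comparison. Applied to a long scan, such union bounds become vacuous after about one relaxation time. We apply the energy identity to the logarithm of the error, where it remains informative at every length.

## 5 Examples

### 5.1 Optimal scans when all variables matter

**Corollary 12** (The checkerboard is optimal to half a sweep). *Let $C$ be $\rho$-homogeneous and $d$ uniform. Every scan of length $T$ has*
$$\mathcal V\ge\rho^{2T/p}.$$
*In any order, $m$ systematic sweeps achieve $\mathcal V\le\rho^m$. If the graph is bipartite, $m$ checkerboard sweeps, each updating one side and then the other, achieve $\mathcal V\le\rho^{2m-1}$.*

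Thus any scan that matches $m$ checkerboard sweeps needs at least $(m-\frac12)p$ updates. On any homogeneous model, optimization can at most halve the length of a systematic scan. Larger savings must come from unequal weights or unequal influence.

### 5.2 Optimal scans for a single marginal

In their lattice experiments, Mitliagkas and Mackey observed that DoGS samples a shrinking neighborhood of the target [MM17, App. B.3]. We can now determine the optimal allocation of updates.

Consider $\mathbb Z^\nu$ with $C_{xy}=\rho/(2\nu)$ for nearest neighbors, $0<\rho<1$, and $d=e_0$. A scan touches finitely many sites, so our definitions still apply. Define the norm
$$|x|_\rho\triangleq\max\Big\{\xi^\top x:\ \frac\rho\nu\sum_{k=1}^\nu\cosh\xi_k\le1\Big\},$$
and let $\Omega$ be the volume of its unit ball in $\mathbb R^\nu$.

**Theorem 13** (Optimal marginal scans are cones). *As $L=\log(1/\epsilon)\to\infty$,*
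$$T^*(\epsilon)\sim\frac{\Omega\,L^{\nu+1}}{2(\nu+1)\log(1/\rho)} .$$
*For any deterministic scans with $\mathcal V\le\epsilon$ and length $(1+o(1))T^*(\epsilon)$, the update counts satisfy*
$$\sum_x\Big|\,n_x-\frac{(L-|x|_\rho)_+}{2\log(1/\rho)}\Big|=o(T^*(\epsilon)).$$

For the zero-field Ising chain with coupling $\theta>0$ on each edge, the conditional mean of $X_i$ is exactly $\frac12\tanh(2\theta)(X_{i-1}+X_{i+1})$. Taking $\rho=\tanh2\theta$ therefore gives $\mathcal D=\mathcal V/2$ for every scan, and $|x|_\rho=|x|\log\coth\theta$. The least number of Gibbs updates that brings one spin within total variation $\epsilon$ of equilibrium, from every starting state, is thus
$$(1+o(1))\,\frac{\log^2(1/\epsilon)}{2\,\log(\coth\theta)\,\log(\coth2\theta)} .$$

## 6 Discussion

We bounded the Dobrushin variation of every scan from below by a water-filling problem and nearly attained that bound with an explicit scan. The remaining factor in length is two in general, where it is a computational threshold, and one on homogeneous bipartite models.

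Three questions remain. We do not know how much of the accuracy loss in (5) is necessary. Our speed limit needs symmetry, so it does not cover the asymmetric influence bounds that strong external fields can produce. Finally, beyond ferromagnets, the scan with the best certificate may have a larger true error than another scan, and we have no bound on that gap.

## A Proofs

### A.1 Proof of Proposition 2

The conditional probability that $X_i=1$ is $\frac12(1+\tanh S_i)$, where $S_i=\sum_jC_{ij}X_j\in[-\rho,\rho]$. Since $\tanh$ is 1-Lipschitz, $C$ bounds the influences, and $\mathcal D\le\mathcal V$ follows from [MM17].

For the lower bound, fix a deterministic scan and start from $X^0=\mathbf 1$. Using the same uniform random numbers keeps this chain above the chain started from $-\mathbf 1$, whose law is its mirror image. Hence $\mathbb E\phi(S_i)\ge0$ for every odd function $\phi$ that is nondecreasing on $[-\rho,\rho]$. Taking $\phi(z)=\tanh z-z/\cosh^2\rho$ gives
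$$\mathbb E\tanh S_i\ge\mathbb ES_i/\cosh^2\rho.$$

Let $m$ be the current mean of the chain, and let $b$ be the result of applying the same updates $B(e_i)$ to $\mathbf 1$. We show by induction that $m\ge b^\gamma$. After an update of $i$, Jensen's inequality gives
$$m_i^{\rm new}\ge\frac{\sum_jC_{ij}b_j^\gamma}{\cosh^2\rho}\ge\frac{\rho^{1-\gamma}}{\cosh^2\rho}(Cb)_i^\gamma=(b_i^{\rm new})^\gamma .$$

The function $f(x)=\frac12d^\top x$ is admissible and has mean zero under $\pi$. Its mean under the chain is $\frac12d^\top m\ge\frac12(d^\top b)^\gamma$. For a random scan, average this inequality and apply Jensen's inequality once more. ∎

### A.2 Proof of Proposition 4

Split the $p=2m$ spins into independent pairs. The spins visited first and last in a sweep form a *slow* pair with influence $e^{-1/m}$. The other pairs are *fast*, with influence $e^{-1}$. A zero-field Ising pair with coupling $\theta$ has influence $\tanh\theta$, so such a model exists.

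Restrict a scan to a pair with influence $c$. If the resulting word has $R\ge1$ maximal runs of equal letters, the pair contributes $(1+c)c^{R-1}/p$ to $\mathcal V$. After $n$ sweeps, every pair has $R=2n$.

Now change one letter of the scan. The pair that owned it loses at least one run, which raises its contribution by at least $(1-c^2)c^{2n-2}/p$. If another pair, with influence $c'$, receives the letter, it gains at most one run and saves at most $(1-c'^2)c'^{\,2n-1}/p$. There are three kinds of transfer.

* A transfer between fast pairs is a net loss, since $c=c'<1$.
* A transfer from the slow pair to a fast pair is a net loss for large $n$.
* A transfer to the slow pair saves nothing, because the new letter lies between two distinct consecutive letters of that pair.

Every change therefore increases $\mathcal V$. Since $\mathcal V$ is affine in each $q_t$, coordinate descent leaves the scan unchanged.

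Finally, $\epsilon\ge e^{-2n/m}/p$, so $L\triangleq\log(1/\epsilon)\le2n/m+\log p$. Giving the slow pair $\lceil mL\rceil+1$ alternating updates and each fast pair $\lceil L\rceil+1$ achieves variation at most $\epsilon$. Thus, for fixed $p$ and large $n$,
$$T^*(\epsilon)\le(2m-1)L+2m\le(4-2/m)n+O(1)<4n .$$
The systematic scan has length $pn$. ∎

### A.3 Proof of Lemma 5 and the bound (4)

*Existence.* We may treat each connected component separately. Define
$$\ell_i(a)=a_i-\log\sum_jC_{ij}e^{a_j},\qquad F(a)=\sum_i\frac1{\ell_i(a)}\quad\text{on }\{a:\ell(a)>0\}.$$
Each $\ell_i$ is concave, so $F$ is convex. Adding a constant to $a$ changes nothing, so we fix one coordinate.

The domain is nonempty, because $CG\mathbf 1=G\mathbf 1-\mathbf 1$ gives $\ell_i(\log G\mathbf 1)\ge1/\chi$. It is bounded, because $\ell(a)>0$ forces $|a_i-a_j|<\log(1/C_{ij})$ for neighbors. Since $F\to\infty$ at the boundary, a minimizer $a$ exists.

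Put $v=e^a$, $s=\ell(a)$, and
$$P_{ij}\triangleq\frac{C_{ij}v_j}{(Cv)_i}.$$
The equation $\nabla F(a)=0$ says that $(s_i^{-2})_i$ is stationary for the irreducible stochastic matrix $P$. By symmetry of $C$, so is $v\odot Cv$. We rescale $v$ so that the two agree. Since $(Cv)_i=e^{-s_i}v_i$, this gives (1). The homogeneous case is checked by substitution.

*Two consequences of (1).* For any solution of (1), with $P$ defined as above,
$$s_i^{-2}P_{ij}=C_{ij}v_iv_j=s_j^{-2}P_{ji}. \tag{6}$$
Jensen's inequality also gives, for every vector $u$,
$$\big(C(v\odot e^{-u})\big)_i=v_ie^{-s_i}\sum_jP_{ij}e^{-u_j}\ge v_i\,e^{-s_i-(Pu)_i}. \tag{7}$$

*Uniqueness.* Take any solution of (1) and any $a'$ with $\hat s\triangleq\ell(a')>0$. Write $e^{a'}=v\odot e^{-u}$. By (7), $\hat s\le s+Pu-u$, so (6) gives $\sum_is_i^{-2}(\hat s_i-s_i)\le0$. Hence
$$F(a')-\sum_i\frac1{s_i}=\sum_i\frac{(\hat s_i-s_i)^2}{s_i^2\hat s_i}-\sum_i\frac{\hat s_i-s_i}{s_i^2}\ge\sum_i\frac{(\hat s_i-s_i)^2}{s_i^2\hat s_i}. \tag{8}$$
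Thus $\log v$ minimizes $F$, and every minimizer has $\hat s=s$.

*Computation.* The domain lies in a cube of polynomial size. Each $\ell_i$ is 2-Lipschitz in the maximum norm, so $F\le2p\chi$ within distance $1/(4\chi)$ of $\log G\mathbf 1$. The ellipsoid method therefore minimizes $F$ to accuracy $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$. By (8), this also approximates $s$.

*The bound (4).* We have $v_i\ge e/2>1$, so $Cv\ge r\mathbf 1$. Also $r\le\|C\|<1$. By (1),
$$((I-C)v)_i=2\sinh(s_i/2)/s_i.$$
If $s_i\le2$, this is at most $\sinh1<2$. Otherwise it is at most $v_i=1/(s_i^2(Cv)_i)\le1/(4r)$. Applying $G$ gives $v_i\le2\chi/r$. Hence $\kappa\le2\chi/r^2$, and $1/s_i\le v_i$ gives $\Lambda\le3\chi/r$. ∎

### A.4 Proof of Theorem 6: Speed limit

If $Cz\le z$, an update of $z$ can only decrease it and preserves this inequality. Since $Cv\le v$,
$$CB_\sigma v\le B_\sigma v\le v. \tag{9}$$
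In particular, $y\ge0$.

Let $u^0=0$. Obtain $u^t$ from $u^{t-1}$ by replacing coordinate $i=i_t$ with $s_i+(Pu^{t-1})_i$. By (7) and induction, $B_\sigma v\ge v\odot e^{-u^T}$, so
$$y_i\le u_i^T/s_i.$$
Write the increment at step $t$ as $u_i^t-u_i^{t-1}=s_ix_t$. Then
$$((I-P)u^{t-1})_i=s_i(1-x_t),\qquad u_j^T/s_j=\sum_{t:i_t=j}x_t.$$

By (6), the following quadratic form is symmetric and nonnegative:
$$\mathcal E(u)\triangleq\sum_is_i^{-2}u_i((I-P)u)_i=\frac12\sum_{i,j}C_{ij}v_iv_j(u_i-u_j)^2.$$
Since $P_{ii}=0$,
$$\mathcal E(u^t)-\mathcal E(u^{t-1})=s_i^{-2}\big[2s_ix_t\cdot s_i(1-x_t)+s_i^2x_t^2\big]=x_t(2-x_t).$$
Summing gives $\sum_tx_t(2-x_t)=\mathcal E(u^T)\ge0$. The identity $(2-x)^2=2(2-x)-x(2-x)$ now yields
$$\frac12\sum_t(2-x_t)^2\le\sum_t(2-x_t)=2T-\sum_i\frac{u_i^T}{s_i}. \tag{10}$$
Therefore $\sum_iy_i\le\sum_iu_i^T/s_i\le2T$.

For (2), note that $y_i'\le u_i^T/s_i$, so the right side of (10) lies in $[0,\Delta]$. It follows that $\sum_i|u_i^T/s_i-y_i'|\le\Delta$. By Cauchy–Schwarz,
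$$\sum_i|2n_i-u_i^T/s_i|\le\sum_t|2-x_t|\le\sqrt{2T\Delta}.$$
The triangle inequality completes the proof. ∎

### A.5 Proof of Theorem 7

Let $\sigma$ be deterministic with $V\triangleq\mathcal V(\sigma)\le1$. Put $z=B_\sigma v$ and $s_-=\min_is_i$. By (9),
$$C^kz\le z\le(\max v)B_\sigma\mathbf 1\qquad\text{and}\qquad C^kz\le C^kv\le e^{-ks_-}v.$$
Comparing a sum with an integral, we obtain
$$g^\top z=\sum_{k\ge0}d^\top C^kz\le(\max v)\sum_{k\ge0}\min(V,e^{-ks_-})\le(\max v)\Big(V+\frac{\psi(V)}{s_-}\Big).$$
Since $z_i=v_ie^{-s_iy_i}$ and $V\le\psi(V)$,
$$\sum_ig_ie^{-s_iy_i}\le\frac{\max v}{\min v}\,\Lambda\,\psi(\mathcal V(\sigma)). \tag{11}$$

Choose $\sigma$ to attain $\mathcal V^*(T)$, which is at most 1 because the empty scan is allowed. By Theorem 6, its progress $y$ is feasible for $W(2T)$. Finally, $\max v/\min v\le\kappa$. ∎

### A.6 Proofs of Theorems 8 and 10 and Corollaries 9 and 12

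Both theorems use the following lemma.

**Lemma 14** (Clock scans). *Give variable $i$ an alarm that rings at times $a_i^0+m(s_i+\omega)$ for $m=0,1,\dots$, where $\omega\ge0$. Suppose that rings of neighbors are always at least $\omega$ apart and that $Kv_ie^{-a_i^0}\ge1$ for all $i$. In order of time, update each $i$ at each of its rings up to time $U_i$. The resulting scan satisfies*
$$\mathcal V\le K\sum_ig_iv_ie^{-U_i}.$$

*Proof.* Put $f_i=Kv_ie^{-U_i}$ and $h=Gf$, so that $h=f+Ch$. Let $b$ be the current vector, initially $\mathbf 1$, and let $a_j$ be the first ring of $j$ not yet executed. We claim that, at all times,
$$b_j\le Kv_je^{-a_j}+(Ch)_j\quad\text{for every }j. \tag{12}$$
This holds initially by assumption.

Suppose that $i$ is updated at time $t$. Each neighbor $j$ has either retired, so that $a_j>U_j$, or has $a_j\ge t$ and hence $a_j\ge t+\omega$. In both cases, (12) gives $b_j\le Kv_je^{-t-\omega}+h_j$. Therefore
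$$b_i^{\rm new}\le Ke^{-t-\omega}(Cv)_i+(Ch)_i\le Kv_ie^{-(t+\omega+s_i)}+(Ch)_i,$$
which is (12) for the next ring of $i$.

At the end, $a_j>U_j$ for all $j$, so $b\le f+Ch=h$. Thus $\mathcal V\le d^\top h=g^\top f$. ∎

**Proof of Theorem 8.** The length is $\sum_i\lfloor U_i/s_i\rfloor\le T$. Apply Lemma 14 with $\omega=0$, $a_i^0=s_i$, and $K=1/\min_i(Cv)_i$. This gives
$$\mathcal V\le\kappa\sum_ig_ie^{-U_i}=\kappa W(T).$$
Combining this bound at budget $2T$ with Theorem 7 proves (5). ∎

Exact periods are unnecessary. The proof of Lemma 14 uses only $Cv\le e^{-s}\odot v$, which survives rounding $s$ down. Rounding with relative error $\zeta$ multiplies $W(T)$ by at most $\exp(\zeta T\max_is_i)$, so polynomially many bits suffice.

**Proof of Theorem 10.** Here $v$ is constant and every period equals $s=\log(1/\rho)$. Take the retirement times for budget $2T$, and put $\omega=s/(k-1)$, so that $s+\omega=k\omega$. Give each variable of color $c\in\{0,\dots,k-1\}$ the first ring $a_i^0=(k+c)\omega\le3s$.

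Neighbors ring at distinct multiples of $\omega$, so Lemma 14 applies with $Kv_i=\rho^{-3}$. The length is at most $\sum_iU_i/(k\omega)=(2-2/k)T$, and $\mathcal V\le\rho^{-3}W(2T)$. Since $v$ is constant, (11) and Theorem 6 give $W(2T)\le\Lambda\psi(\mathcal V^*(T))$. ∎

**Proof of Corollary 9.** For large $T$, every variable with $g_i>0$ has $U_i>0$. Then $W(T)=\lambda\Phi$ and $T=\Phi\log(1/\lambda)+\text{const}$, so $W(T)$ is a positive constant times $e^{-T/\Phi}$. Apply Theorems 7 and 8. ∎

**Proof of Corollary 12.** We have $(B_\sigma\mathbf 1)_i=\rho^{y_i}$, so Jensen's inequality and Theorem 6 give $\mathcal V\ge\rho^{2T/p}$. Each full sweep multiplies $\max_ib_i$ by at most $\rho$. In a checkerboard scan, the $j$th half-sweep sets every entry on its side to $\rho^j$. ∎

### A.7 Proof of Theorem 11: Hardness

We use the following theorem of Bansal and Khot [BK09]. Under the Unique Games Conjecture, for every $\delta>0$, it is NP-hard to distinguish between $p$-vertex graphs of the following two types.

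* **Yes:** there are disjoint independent sets $I_0,I_1$, each of size at least $(\frac12-\delta)p$.
* **No:** every independent set has size at most $\delta p$.

We may assume that $p$ is large. By starting with a smaller $\delta$ and adding one vertex adjacent to all others, we may also assume that no vertex is isolated.

Choose $\delta$ so that $(2-\eta)(\frac12+\delta)<(1-\delta)(1-\eta/3)$. Let $C$ be $\theta$ times the adjacency matrix, and set
$$\theta=2^{-p},\qquad \epsilon=(p\theta)^p,\qquad T=(p+1)\lfloor(\tfrac12+\delta)p\rfloor.$$
These numbers have polynomial bit length, and $\log(1/\epsilon)\sim p^2\log2$. By (4), $A\le96\,\theta^{-5}$, so $A\log(e/\epsilon)=\epsilon^{-o(1)}$.

*Levels.* Follow a deterministic scan with integer levels $N_i$, initially zero. An update of $i$ sets
$$N_i\leftarrow1+\min_{j\sim i}N_j.$$
By induction, levels never decrease, levels of neighbors differ by at most one, and $b=B_\sigma\mathbf 1$ satisfies
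$$\theta^{N_i}\le b_i\le(p\theta)^{N_i}. \tag{13}$$
In particular, an update raises a level by at most two.

*Yes case.* Read the indices of $I_0,I_1$ modulo 2. In round $\ell=1,\dots,p+1$, update $I_{\ell-1}$ and then the vertices outside $I_0\cup I_1$. This uses at most $T$ updates.

We claim that after round $\ell$, all levels are at least $\ell-1$, and those outside $I_\ell$ are at least $\ell$. The claim is trivial for $\ell=0$. At the start of round $\ell$, all neighbors of $I_{\ell-1}$ have level at least $\ell-1$, so updating $I_{\ell-1}$ raises its levels to at least $\ell$. All levels are now at least $\ell-1$, so the remaining updates also reach level at least $\ell$. This proves the claim. At the end, all levels are at least $p$, and (13) gives $\mathcal V\le\epsilon$.

*No case.* Say that $i$ *skips* $\ell$ if an update takes its level from $\ell-1$ to $\ell+1$. At that moment every neighbor has level exactly $\ell$, so no neighbor ever skips $\ell$. The vertices that skip a given level thus form an independent set.

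Suppose that all final levels are at least $R\triangleq\lfloor(1-\eta/3)p\rfloor$. For each $\ell\in\{1,\dots,R\}$, at least $(1-\delta)p$ updates raise a vertex to exactly level $\ell$. The scan therefore has length at least $(1-\delta)pR$, which exceeds $(2-\eta)T$ for large $p$.

Every deterministic scan of length at most $(2-\eta)T$ consequently leaves some level below $R$. By (13), it has $\mathcal V\ge\theta^R/p$, and averaging extends this bound to random scans. Proposition 2 applies with $\rho=p\theta$ and $\gamma=1+o(1)$. Hence, for large $p$,
$$\mathcal V\ge\mathcal D\ge\tfrac12(\theta^R/p)^\gamma=\epsilon^{1-\eta/3+o(1)}\ge\epsilon^{1-\eta/4}.\qquad∎$$

### A.8 Proof of Theorem 13: Limit shape

Put $s=\log(1/\rho)$. The proofs of Theorem 6, inequality (11), and Lemma 14 apply unchanged on $\mathbb Z^\nu$ with constant $v$. Indeed, each $u^t$ has finite support, $g$ is summable, and the other vectors are bounded.

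*Decay of $g$.* We first verify the standard estimate
$$\log g_x=-|x|_\rho+O\big(1+\sqrt{|x|_\rho}\big). \tag{14}$$
Let $c(\xi)=\frac\rho\nu\sum_k\cosh\xi_k$. For $x\ne0$, let $\xi$ attain the maximum defining $|x|_\rho$. Then $c(\xi)=1$, and $\nabla c(\xi)$ is a positive multiple of $x$ whose length is bounded above and below uniformly in $x$.

For $\zeta\in(0,1]$, convexity gives $c((1-\zeta)\xi)\le1-\zeta(1-\rho)$. Therefore
$$g_xe^{(1-\zeta)|x|_\rho}\le\sum_{n\ge0}c((1-\zeta)\xi)^n\le\frac1{\zeta(1-\rho)}.$$
Taking $\zeta=\min(1,1/|x|_\rho)$ proves the upper bound in (14).

For the lower bound, the kernel $C_{wz}e^{\xi^\top(z-w)}$ defines a random walk with drift $\nabla c(\xi)$. After $n=\lfloor\|x\|_2/\|\nabla c(\xi)\|_2\rfloor$ steps, it lies within distance $R=O(\sqrt{|x|_\rho})$ of $x$ with probability at least $1/2$, by Chebyshev's inequality. Removing the tilt gives
$$\sum_{z:\|z-x\|_2\le R}(C^n)_{0z}\ge e^{-|x|_\rho-O(R)}.$$
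Now use $g_x\ge\sum_z(C^n)_{0z}G_{zx}$ and $G_{zx}\ge(\rho/2\nu)^{\|z-x\|_1}$.

*Retirement profiles.* Let $U_x^\ell=(\ell+\log g_x)_+$. If $\ell\sim L$, then (14) and a Riemann sum give
$$\sum_x\big|U_x^\ell-(L-|x|_\rho)_+\big|=o(L^{\nu+1}),\qquad \sum_xU_x^\ell\sim\frac{\Omega L^{\nu+1}}{\nu+1}. \tag{15}$$
Estimate (14) also gives
$$\sum_xg_xe^{-U_x^\ell}=\sum_x\min(g_x,e^{-\ell})\le e^{-\ell+O(\sqrt\ell)}.$$

*Upper bound.* Take $\ell=L+L^{2/3}$, and use the two-color clocks from the proof of Theorem 10 with retirement times $U^\ell$. For large $L$, Lemma 14 gives $\mathcal V\le\epsilon$. The length is at most $\sum_xU_x^\ell/(2s)$, which has the claimed asymptotic value by (15).

*Lower bound and shape.* Suppose that a deterministic scan of length $T$ has $\mathcal V\le\epsilon$. By (11), $g_xe^{-sy_x}\le\Lambda\psi(\epsilon)$ for every $x$. Hence
$$y\ge y'\triangleq U^\ell/s\qquad\text{for}\qquad \ell=-\log(\Lambda\psi(\epsilon))\sim L.$$
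Theorem 6 gives $T\ge\sum_xU_x^\ell/(2s)$, matching the upper bound.

If $T\sim T^*(\epsilon)$, then $\Delta=2T-\sum_xy'_x=o(T)$. By (2), $\|2n-U^\ell/s\|_1=o(T)$, and (15) gives the stated shape. ∎
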